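# Minimum Number of Inputs for Hypergraph Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of inputs needed to control linear dynamics on an undirected graph is the largest eigenvalue multiplicity of its adjacency matrix. We find the corresponding law for the adjacency tensor dynamics of undirected hypergraphs, when each input may be distributed over many nodes. Let $m^*$ be the minimum number of inputs (MNI) for which the Kalman-rank-like condition of Chen, Surana, Bloch and Rajapakse can hold. This condition means strong controllability for even uniform hypergraphs and accessibility for odd ones. We define a multiplicity $\gamma$ from the orthogonal symmetries of the tensor, and prove that $\gamma\le m^*\le\max\{3,\gamma\}$ for every real supersymmetric tensor. In particular, three inputs suffice in the absence of continuous symmetry, whatever the size and order of the hypergraph. The constant three is optimal for weighted hypergraphs of every order $k\ge3$. We also bound the MNI using the spectra of link graphs and the rank of the unfolded tensor.

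## I. Introduction

A basic question about a networked system is how many independent signals are needed to steer it. For the linear dynamics
$$\dot x=\mathbf Ax+\mathbf Bu,$$
the answer for generic edge weights comes from structural controllability and maximum matching [1], [2]. For fixed weights, Yuan *et al.* [3] used the Popov–Belevitch–Hautus (PBH) test to show that the least number of columns of a controlling matrix $\mathbf B$ is the largest geometric multiplicity of an eigenvalue of $\mathbf A$. Symmetry is a well-known obstruction in this setting. Rahmani *et al.* [4] related graph automorphisms to uncontrollability, and Grigoriev and Cross [5] derived lower bounds on the number of inputs from the symmetry group of a linearized system.

Chen *et al.* [6] extended network control to $k$-uniform hypergraphs through the polynomial system
$$\dot x=\mathsf Ax^{k-1}+\mathbf Bu,\tag{1}$$
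where $\mathsf A$ is the adjacency tensor. Building on Jurdjevic and Kupka [7], they obtained a rank condition and studied the minimum number of control nodes (MCN), with each input attached to a single node. Later work treated temporal hypergraphs [8] and generic weights on directed hypergraphs [9]. The latter gives a matching-type lower bound on the number of inputs, and notes that the PBH test has no direct analogue for polynomial vector fields. Criteria of Hautus type are known for associative matrix algebras [10], but the product defined by $\mathsf A$ is not associative.

We ask what replaces the multiplicity formula of [3] for (1). To our knowledge, this question has not been studied. Its answer differs sharply from the MCN. An even uniform hypergraph needs at least $k-1$ control nodes, and a complete one on $n$ nodes needs $n-1$ [6]. By contrast, we show that more than three inputs are needed only when the tensor is invariant under a large orthogonal, unitary or symplectic group. Our main contributions are the following:

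- We define a multiplicity $\gamma$, in which eigenvalues become state-dependent Hermitian matrices, and prove that the MNI satisfies $\gamma\le m^*\le\max\{3,\gamma\}$. Thus $m^*=\gamma$ whenever $m^*\ge4$ or $\gamma\ge3$. No genericity of the weights is assumed.
- We bound the MNI using link graphs, and apply the results to hyperchains, hyperrings, hyperstars and complete hypergraphs.
- For every $k\ge3$, we construct a weighted hypergraph with $\gamma=1$ and $m^*=3$, and an unweighted one with $\gamma=1$ and $m^*\ge2$.

The paper has seven sections. Section II collects definitions and cited results. Section III proves the main theorem, and Section IV relates it to hypergraph structure. Section V gives examples, including those showing optimality. We discuss extensions and limitations in Section VI and conclude in Section VII.

## II. Preliminaries

Vector spaces are real, finite-dimensional and Euclidean. A star denotes the adjoint. *Generic* means outside a proper algebraic subset.

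### A. Hypergraph Dynamics

Let $\mathsf A$ be a supersymmetric tensor of order $k\ge2$ on $\mathbb R^n$. Put
$$F(x)=\tfrac1k\mathsf Ax^k,\qquad f(x)=\nabla F(x)=\mathsf Ax^{k-1},\qquad H(x)=Df(x).$$
For a $k$-uniform hypergraph, $F=\sum_h w_h\prod_{i\in h}x_i$, where $h$ runs over the hyperedges and $w_h>0$. The hypergraph is *unweighted* if all $w_h=1$.

A subspace $W$ is *invariant* if $f(W)\subseteq W$. In that case $H(w)$ preserves $W$ and $W^\perp$ for all $w\in W$. By polarization, the subspace $\mathscr C(\mathsf A,\mathbf B)$ of [6], spanned by the columns of $\mathbf B$ and their iterated tensor vector products, is the smallest invariant subspace containing those columns.

*Theorem 1 ([6], [7]):* For even $k$, system (1) is strongly controllable if and only if $\mathscr C(\mathsf A,\mathbf B)=\mathbb R^n$. For every $k$, this condition implies accessibility.

The condition is also necessary for accessibility, since trajectories from the origin remain in $\mathscr C(\mathsf A,\mathbf B)$.

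*Definition 1:* The *MNI* $m^*$ is the least $m$ such that $\mathscr C(\mathsf A,\mathbf B)=\mathbb R^n$ for some $\mathbf B\in\mathbb R^{n\times m}$.

For $m\ge m^*$, a generic $\mathbf B$ satisfies the condition.

### B. Symmetries and Blocks

Let $F$ be any polynomial on a space $W$. A *symmetry* is a map $g\in O(W)$ with $F\circ g=F$. The fixed space of any set of symmetries is invariant. The symmetry group has Lie algebra
$$\mathfrak g=\{\xi\in\mathfrak{so}(W):\langle\xi x,f(x)\rangle=0\text{ for all }x\}.$$
For $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, let $U_r(\mathbb K)$ denote $O(r),U(r),Sp(r)$, respectively. We give $\mathbb K^{e\times r}$ the Frobenius norm.

*Definition 2:* A *block* is a subspace $M\subseteq W$ with an isometry $M\cong\mathbb K^{e\times r}$, $1\le e\le r$, such that right multiplication by each element of $U_r(\mathbb K)$, extended by the identity on $M^\perp$, is a symmetry. Its *multiplicity* is $\lceil r/e\rceil$. The largest multiplicity of a block is denoted by $\gamma$, with $\gamma=1$ if there are no blocks.

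Write $Y(x)\in\mathbb K^{e\times r}$ for the component of $x$ in $M$. By the first fundamental theorem of invariant theory [11], $F$ is a polynomial in $YY^*$ and the component in $M^\perp$. We use three facts.

**(B1)** There is a Hermitian matrix $\Lambda(x)$, polynomial in these invariants, with
$$Y(f(x))=\Lambda(x)Y(x).$$
It plays the role of an eigenvalue. It is unique, since $Y(x)$ generically has rank $e$. Hence it is invariant under every symmetry that acts on $M$ by right multiplication.

**(B2)** If $v\in M$ and $vY(x)^*=0$, then $H(x)v=\Lambda(x)v$, because the invariants have zero derivative along $v$. If moreover $Y=Y(x)$ has rank $e$, then $v$ is tangent to the $U_r(\mathbb K)$-orbit of $x$. Indeed, $v=Y(\eta-\eta^*)$ for $\eta=Y^*(YY^*)^{-1}v$.

**(B3)** If $r>e$, it suffices in Definition 2 to check invariance under $SO(r)$, $SU(r)$ or $Sp(r)$, which then have the same orbits as $U_r(\mathbb K)$.

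For a scalar polynomial $\lambda$, define
$$M_\lambda=\{u\in W:\langle u,f(x)\rangle=\lambda(x)\langle u,x\rangle\text{ for all }x\}.$$
Then $\mathfrak{so}(M_\lambda)\subseteq\mathfrak g$. If $\dim M_\lambda\ge2$, it follows that $M_\lambda$ is a block with $\mathbb K=\mathbb R$ and $e=1$.

### C. Representations of Small Index

The *index* $l(R)$ of a representation $R$ of a compact simple Lie algebra is defined by $\operatorname{tr}_R\xi^2=l(R)\operatorname{tr}(\operatorname{ad}\xi)^2$. It is additive in $R$, and positive when $R$ is nontrivial. The following list is taken from the table of Andreev, Vinberg and Élashvili, with the index doubled for representations of complex or quaternionic type.

*Theorem 2 ([12]):* Up to automorphisms, the nontrivial irreducible real representations of index at most $1/2$ are:

- the standard representations of $\mathfrak{so}(r)$ for $r\ge5$, $\mathfrak{su}(r)$ for $r\ge3$, and $\mathfrak{sp}(r)$ for $r\ge1$, of indices $\frac1{r-2},\frac1r,\frac1{r+1}$;
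- the spin representations of $\mathfrak{so}(7),\mathfrak{so}(9),\mathfrak{so}(10)$ on $\mathbb R^8,\mathbb R^{16},\mathbb C^{16}$, of indices $\frac15,\frac27,\frac12$;
- the representations of $\mathfrak{sp}(3),\mathfrak g_2,\mathfrak f_4,\mathfrak e_6$ on $\mathbb R^{14},\mathbb R^7,\mathbb R^{26},\mathbb C^{27}$, of indices $\frac12,\frac14,\frac13,\frac12$.

We also use the known generic stabilizers in Table I [13], [14]. The fourth column gives the stabilizer of one vector and the nontrivial part of its action, from which the last column follows. The three eight-dimensional representations of $\mathfrak{so}(8)$ are written $8,8',8''$.

**Table I.** Stabilizers of one and two generic vectors.

| Algebra | Representation | Index | One vector | Two vectors |
|---|---|---|---|---|
| $\mathfrak{su}(4)$ | $\mathbb R^6+\mathbb C^4$ | $1/2$ | $\mathfrak{su}(2)$ on $2\mathbb C^2$ | $0$ |
| $\mathfrak{so}(7)$ | $\mathbb R^7+\mathbb R^8$ | $2/5$ | $\mathfrak{su}(3)$ on $2\mathbb C^3$ | $0$ |
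| $\mathfrak{so}(8)$ | $8+8'+8''$ | $1/2$ | $\mathfrak{su}(3)$ on $3\mathbb C^3$ | $0$ |
| $\mathfrak{so}(9)$ | $\mathbb R^9+\mathbb R^{16}$ | $3/7$ | $\mathfrak g_2$ on $3\mathbb R^7$ | $0$ |
| $\mathfrak{so}(10)$ | $\mathbb C^{16}$ | $1/2$ | $\mathfrak{su}(4)$ on $2(\mathbb R^6+\mathbb C^4)$ | $0$ |
| $\mathfrak e_6$ | $\mathbb C^{27}$ | $1/2$ | $\mathfrak{so}(8)$ on $2(8+8'+8'')$ | $0$ |
| $\mathfrak{sp}(2e-1)$, $e\ge2$ | $e\,\mathbb H^{2e-1}$ | $1/2$ | $\mathfrak{sp}(e-1)$ on $e\,\mathbb H^{e-1}$ | $0$ |
| $\mathfrak{sp}(3)$ | $\mathbb R^{14}$ | $1/2$ | $\mathfrak{sp}(1)^3$ on $\mathbb H+\mathbb H+\mathbb H$ | $\mathfrak u(1)$ |
| $\mathfrak f_4$ | $\mathbb R^{26}$ | $1/3$ | $\mathfrak{so}(8)$ on $8+8'+8''$ | $\mathfrak{su}(3)$ |

The last two representations are $Q(\mathbb H)$ and $Q(\mathbb O)$, where $Q(\mathbb K)$ denotes the traceless Hermitian $3\times3$ matrices over $\mathbb K$. They have the following standard properties; see [15] for background.

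**(J1)** Every invariant polynomial is a polynomial in $\operatorname{tr}X^2$ and $\operatorname{tr}X^3$.

**(J2)** Any two matrices can be moved simultaneously into $Q(\mathbb C)$. One diagonalizes the first, makes two off-diagonal entries of the second real, and moves its third off-diagonal entry into $\mathbb C$. For a generic pair in this position, the stabilizer algebra has fixed space $Q(\mathbb C)$.

**(J3)** On $Q(\mathbb C)^\perp$, the identity and the maps $v\mapsto Xv+vX$, $X\in Q(\mathbb C)$, generate the real algebra $\mathbb C^{3\times3}$. This complement is one copy of the module $\mathbb C^3$ for $\mathbb H$, and three copies for $\mathbb O$. Each copy consists of matrices $Cj$, with $C$ complex skew-symmetric and $j$ a fixed unit orthogonal to $\mathbb C$. The action is $C\mapsto XC+C\bar X$.

## III. Minimum Number of Inputs

### A. A Multiplicity Formula

*Theorem 3:* Every real supersymmetric tensor $\mathsf A$ of order $k\ge2$ satisfies
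$$\gamma\le m^*\le\max\{3,\gamma\}.$$
Moreover, if $m\ge3$ and $\mathbf B\in\mathbb R^{n\times m}$ maximizes $\dim\mathscr C(\mathsf A,\mathbf B)$, then the orthogonal reflection in $\mathscr C(\mathsf A,\mathbf B)$ is a symmetry.

Thus symmetry is the only obstruction to the rank condition for three or more generic inputs. The lower bound follows as in the linear case.

*Lemma 1:* $m^*\ge\gamma$.

*Proof:* Suppose that a block has $r>me$, and let $b_1,\dots,b_m$ be the columns of $\mathbf B$. Some unit vector $c\in\mathbb K^r$ satisfies $Y(b_j)c=0$ for all $j$. The proper subspace $\{x:Y(x)c=0\}$ contains every $b_j$. It is invariant, being the fixed space of the symmetry defined by $I-2cc^*$. ■

For $k=2$, the eigenspaces are blocks. Lemma 1 and [3] therefore show that $\gamma$ is the largest eigenvalue multiplicity in that case.

For the upper bound, we take a controllable subspace $W$ of maximal dimension and move it by perturbing $\mathbf B$. If $W$ is proper, pairs of such perturbations produce infinitesimal symmetries of $F|_W$. We first describe these symmetries, and then extend them to $\mathbb R^n$.

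### B. Symmetries That Fix Two Vectors

The next lemma is proved by the index method of [12].

*Lemma 2:* For every polynomial $F$ on $W$, there is an orthogonal decomposition
$$W=U\oplus\bigoplus_iM_i\oplus\bigoplus_jQ_j$$
with the following properties.

(a) Each $M_i$ is a block with $r_i\ge2e_i$. Every $M_\lambda$ of dimension at least two occurs among them, with $\mathbb K=\mathbb R$ and $e=1$.

(b) Each $Q_j$ is a copy of $Q(\mathbb H)$ or $Q(\mathbb O)$. The polynomial $F$ is invariant under $Sp(3)$ or $F_4$ acting on $Q_j$ alone, but not under $O(Q_j)$.

(c) The stabilizer in $\mathfrak g$ of a generic pair of vectors lies in the sum of the algebras $\mathfrak u_{r_i}(\mathbb K_i)$ from (a) and the algebras $\mathfrak{sp}(3),\mathfrak f_4$ from (b).

*Proof:* *Step 1: Scalar blocks.* Consider the spaces $M_\lambda$ of dimension at least two. For any $x$, choose $0\ne u\in M_\lambda$ orthogonal to $x$. Then $H(x)u=\lambda(x)u$. Hence only finitely many polynomials $\lambda$ occur. Symmetries permute these spaces, so $\mathfrak g$ preserves each one.

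Distinct $M_\lambda$ intersect trivially. They are also orthogonal, because $\mathfrak{so}(M_{\lambda'})M_\lambda\subseteq M_\lambda\cap M_{\lambda'}$. Therefore
$$\mathfrak g=\bigoplus_\lambda\mathfrak{so}(M_\lambda)\oplus\mathfrak g',$$
where $\mathfrak g'$ acts on the orthogonal complement $W'$ of their sum. By (B1) and (B3), $\mathfrak g'$ contains no $\mathfrak{so}(L)$ with $L\subseteq W'$ and $\dim L\ge2$.

*Step 2: Ideals of small index.* Call a simple ideal $\mathfrak s\subseteq\mathfrak g'$ *small* if $l(W')\le1/2$, and call $\mathfrak sW'$ its *support*. The following cases cannot occur.

- The ideal is transitive on the unit sphere of its support $L$. This would give $\mathfrak{so}(L)\subseteq\mathfrak g'$.
- The ideal is $\mathfrak{so}(8)$ on $8+8'$ or $8+8+8'$. The stabilizer of two vectors of $8$ contains $SU(4)$, which is transitive on the unit sphere of $8'$. This gives the same contradiction.
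- The ideal is $\mathfrak g_2$ on $2\mathbb R^7$ or $\mathfrak{so}(7)$ on $2\mathbb R^8$. These groups are transitive on orthonormal pairs, so they have the same orbits as $SO(7)$ and $SO(8)$. The larger simple algebra would then lie in $\mathfrak g'$ and have $\mathfrak s$ as a proper ideal.

By Theorem 2 and additivity of the index, each small ideal therefore either appears in Table I or acts by $e\ge2$ copies of a standard representation $\mathbb K^r$ with $r\ge2e$. In the second case we call it *classical*. Its support is a block by (B3).

In every remaining case, the centralizer of $\mathfrak s$ in $\mathfrak{so}(\mathfrak sW')$ has smaller dimension than $\mathfrak s$. Indeed, it is $\mathfrak u_e(\mathbb K)$ for copies of a standard representation, and has dimension at most one otherwise. If two small ideals had nonorthogonal supports, each would embed in the centralizer belonging to the other, which is impossible. So their supports are orthogonal.

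Take as the $M_i$ the scalar blocks and the classical supports. Take as the $Q_j$ the supports from the last two rows of Table I. This gives (a) and (b).

*Step 3: The stabilizer.* Let $\mathfrak n\subseteq\mathfrak g'$ be the sum of the algebras $\mathfrak u_r(\mathbb K)$ of the classical supports and the ideals from Table I of index less than $1/2$. This is an ideal. Write $\mathfrak g'=\mathfrak n\oplus\mathfrak k$ as a sum of commuting ideals.

The algebra $\mathfrak k$ acts on each classical support by left multiplication. It acts trivially on the other supports belonging to $\mathfrak n$, whose centralizers are zero. Let $U'$ be the orthogonal complement of $\mathfrak nW'$ in $W'$, and define the $\mathfrak k$-module
$$R=U'\oplus U'\oplus\bigoplus_{\text{classical }i}\operatorname{Herm}_{2e_i}(\mathbb K_i).$$
Map a pair $(x_1,x_2)$ to its components in $U'$ and the Gram matrices of the rows of $Y_i(x_1),Y_i(x_2)$. This polynomial map is $\mathfrak n$-invariant and $\mathfrak k$-equivariant. Its image has nonempty interior, because $r_i\ge2e_i$.

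Consequently, if an element of $\mathfrak g'$ annihilates a generic pair, its component $\xi\in\mathfrak k$ annihilates a point $y\in R$ at which $\dim\mathfrak ky$ is maximal. Then $\xi R\subseteq\mathfrak ky$, since otherwise some nearby point would have a larger orbit. As $\mathfrak ky$ is a quotient of $\mathfrak k$ under the action of $\xi$,
$$-\operatorname{tr}_R\xi^2\le-\operatorname{tr}_{\mathfrak k}(\operatorname{ad}\xi)^2.\tag{2}$$

The small ideals in $\mathfrak k$ have $l(R)=1$. Every other simple ideal in $\mathfrak k$ has $l(R)>1$. If it acts trivially on all classical supports, this holds because $l(R)=2l(W')$. Otherwise we use
$$\operatorname{Herm}_{2e}(\mathbb K)\cong\mathfrak u_e(\mathbb K)\oplus3\operatorname{Herm}_e(\mathbb K).$$
The first summand contains the adjoint representation of the ideal. The second is nontrivial, since Hermitian matrices generate $\mathbb K^{e\times e}$ for $e\ge2$.

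The center and the simple ideals of $\mathfrak k$ are mutually orthogonal for both trace forms in (2). Hence $\xi$ is a sum of elements of small ideals and a central element $\zeta$ acting trivially on $R$. Such a $\zeta$ vanishes except possibly on complex classical supports, where it acts by imaginary scalars. Thus $\zeta\in\mathfrak n\cap\mathfrak k=0$.

The stabilizer in $\mathfrak g'$ therefore lies in the sum of $\mathfrak n$ and the small ideals. These act on orthogonal supports, so each component annihilates the pair. The last column of Table I now gives (c). ■

### C. Deformations of Invariant Subspaces

Fix the decomposition of Lemma 2, and put
$$M=\bigoplus_iM_i,\qquad\Gamma=\prod_iU_{r_i}(\mathbb K_i).$$
Let $\Lambda(w)$ be the symmetric operator equal to $\Lambda_i(w)$ on $M_i$ and to zero on $M^\perp$. By (B1),
$$f(w)=f_0(w)+\Lambda(w)w,\qquad f_0(w)\in M^\perp,\tag{3}$$
where $f_0$ and $\Lambda$ are $\Gamma$-invariant.

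Let $Z(x_1,x_2)$ consist of the vectors $z$ such that, for every $i$, the rows of $Y_i(z)$ lie in the left $\mathbb K_i$-span of the rows of $Y_i(x_1)$ and $Y_i(x_2)$. For a generic pair, every $\Gamma$-orbit meets this subspace.

*Proposition 1:* Let $J$ be a polynomial map from $W$ to the symmetric operators on a space $N$, and let
$$T=\{\delta\in\operatorname{Hom}(W,N):\delta f(w)=J(w)\delta w\text{ for all }w\}.\tag{4}$$
Suppose that $\delta\mapsto(\delta x_1,\delta x_2,\delta x_3)$ maps $T$ onto $N^3$ for some triple, and hence for generic triples. Then:

(a) for a generic triple, every $\delta\in T$ that vanishes at $x_1,x_2$ vanishes on $Z(x_1,x_2)$;

(b) $J(gw)=J(w)$ for all $g\in\Gamma$;

(c) $T$ consists exactly of the maps $\delta$ with $\delta M^\perp=0$ and $\delta\Lambda(w)=J(w)\delta$ for all $w$.

*Proof:* Differentiating (4) gives
$$\delta H(z)=J(z)\delta\qquad\text{whenever }\delta z=0.\tag{5}$$
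For $\delta,\delta'\in T$, put $\Omega(\delta,\delta')=\delta^*\delta'-\delta'^*\delta$. Since $J(w)$ is symmetric,
$$\langle\Omega(\delta,\delta')w,f(w)\rangle=\langle\delta'w,J(w)\delta w\rangle-\langle\delta w,J(w)\delta'w\rangle=0.$$
Thus $\Omega(\delta,\delta')\in\mathfrak g$.

Write $N=N_0\oplus N_1$ orthogonally, where $N_0$ is spanned by the common eigenvectors of all $J(w)$. Correspondingly, $T=T^0\oplus T^1$. Fix a generic triple, and let subscripts indicate vanishing, so that $T_{12}=\{\delta\in T:\delta x_1=\delta x_2=0\}$.

The irreducible $J$-submodules of $N_1$ have finitely many isomorphism types, and on none of them do all $J(w)$ commute. By genericity, $[J(x_1),J(x_2)]$ is therefore nonzero on every nonzero submodule of $N_1$.

Put $Z=Z(x_1,x_2)$. By (J2), we may identify each $Q_j$ so that the components of $x_1,x_2$ lie in $Q(\mathbb C)$. Let $P_j\subseteq Q_j$ be the orthogonal complement of $Q(\mathbb C)$, and write $Z=Z_0\oplus\bigoplus_jP_j$ orthogonally. The space $Z_0$ contains $x_1,x_2$, and is invariant because it is the fixed space of a group of symmetries. By Lemma 2(c), the stabilizer $\mathfrak h\subseteq\mathfrak g$ of $(x_1,x_2)$ annihilates $Z_0$.

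Choose a linear map $\nu\mapsto\delta_\nu$ from $N_1$ to $T^1_{12}$ with $\delta_\nu x_3=\nu$. Note that $\Omega(\delta_\nu,\delta_{\nu'})\in\mathfrak h$.

*Step 1: $T^1_{12}$ vanishes on $Z_0$.* Define $\rho(w)\in\operatorname{End}(N_1)$ by $\rho(w)\nu=\delta_\nu w$. Then $\rho(x_3)=I$ and $\rho(f(w))=J(w)\rho(w)$. The identity $\mathfrak hZ_0=0$ gives
$$\rho(w)^*\rho(z)=\rho(z)^*\rho(w)\qquad(w\in W,\ z\in Z_0).$$
Taking $w=x_3$ shows that $\rho(z)$ is symmetric.

Let $L$ be the sum of the ranges of $\rho(z)$ for $z\in Z_0$. The displayed identity shows that every $\rho(w)^*$ preserves $L$. For $w$ near $x_3$, we have on $N_1$
$$J(w)=J(w)^*=(\rho(w)^*)^{-1}\rho(f(w))^*.$$
Hence $J(w)$ preserves $L$ for these $w$, and so for all $w$.

Write $J_a=J(x_a)$ for $a=1,2$. By (5), $J_a\rho(z)=\rho(H(x_a)z)$, and $H(x_a)$ preserves $Z_0$. Thus $J_1\rho(z)$, $J_2\rho(z)$ and $J_1J_2\rho(z)$ are all symmetric. It follows that $\rho(z)$ commutes with $J_1,J_2$, and that
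$$J_1J_2\rho(z)=\rho(z)J_2J_1=J_2J_1\rho(z).$$
So $[J_1,J_2]$ vanishes on the submodule $L$, which forces $L=0$. The maps $\delta_\nu$ arising from all possible choices span $T^1_{12}$, and the claim follows.

*Step 2: $T^1_{12}$ vanishes on each $P_j$.* By (J1), for $z\in Z_0$ with component $X$ in $Q_j$,
$$H(z)v=\alpha(z)v+\beta(z)(Xv+vX)\qquad(v\in P_j).$$
Here $\alpha,\beta$ are polynomials invariant under the group acting on $Q_j$. By Lemma 2(b), $\beta\ne0$, so we may assume $\beta(x_1)\neq0$.

Let $\mathcal A$ be the unital algebra generated by the operators $H(z)\oplus J(z)$, $z\in Z_0$, on $Z_0^\perp\oplus N_1$. It is closed under adjoints, hence semisimple. By Step 1 and (5), the elements of $T^1_{12}$ are $\mathcal A$-module maps. By (J3), $P_j$ consists of one or three copies of an irreducible module $S\cong\mathbb C^3$. Let $\mathcal A_S\cong\mathbb C^{3\times3}$ be the corresponding simple ideal of $\mathcal A$.

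The module $S$ occurs nowhere else in $Z_0^\perp$. To see this, take a generic $z\in Z_0$, and let $g$ act on $Q_j$ alone by conjugation with a real rotation that moves $X$. Since $H(gz)=gH(z)g^{-1}$, the operator $H(gz)-H(z)$ vanishes on the complement of $P_j$ in $Z_0^\perp$. It does not vanish on $S$.

Suppose that some $\delta\in T^1_{12}$ is nonzero on $P_j$. Then $S$ occurs in $N_1$, so $\mathcal A_S$ acts faithfully there. Let $y$ be the component of $x_3$ in $P_j$. By Step 1 and the preceding paragraph,
$$\delta_\nu(ay)=a\nu\qquad(a\in\mathcal A_S,\ \nu\in N_1).$$
Thus $a\mapsto ay$ is injective and $\dim P_j\ge18$. This excludes $Q(\mathbb H)$, for which $\dim P_j=6$. For $Q(\mathbb O)$, the same identity gives
$$\langle\Omega(\delta_\nu,\delta_{\nu'})y,ay\rangle=\langle\nu',(a-a^*)\nu\rangle.$$
Hence no nonzero skew element $a\in\mathcal A_S$ has $ay\perp\mathfrak hy$. The skew elements form a space of dimension nine, so $\dim\mathfrak hy\ge9$. But $\mathfrak h$ acts on $Q_j$ through $\mathfrak{su}(3)$, of dimension eight. This contradiction proves the claim.

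*Step 3: Proof of (a).* Steps 1 and 2 treat $T^1_{12}$. In a common eigenbasis of $N_0$, each coordinate of a map in $T^0_{12}$ has the form $\langle u,\cdot\rangle$, with $u\in M_\lambda$ and $u\perp x_1,x_2$. The surjectivity hypothesis gives $\dim M_\lambda\ge3$, so $M_\lambda$ is one of the $M_i$. Therefore $u\perp Z$.

*Step 4: Proof of (b) and (c).* By (a), (5) and (B2),
$$\delta\Lambda(z)=J(z)\delta\qquad(z\in Z,\ \delta\in T_{12}).\tag{6}$$
Indeed, $H(z)=\Lambda(z)$ on $Z^\perp$, and both sides of (6) vanish on $Z$. The ranges of these $\delta$ span $N$. Hence $J$ takes equal values at any two points of $Z$ in the same $\Gamma$-orbit.

Given $g\in\Gamma$, choose the triple so that $(x_1,gx_2,x_3)$ is also generic. Choose $y\in\Gamma x_2$ such that the rows of each $Y_i(y)$ lie in the row space of $Y_i(x_1)$. Then $y$ belongs to both $Z(x_1,x_2)$ and $Z(x_1,gx_2)$, so $J(x_2)=J(y)=J(gx_2)$. This proves (b).

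Since every orbit meets $Z$, equation (6) now holds for all $z\in W$. The same applies to $T_{13}$ and $T_{23}$, and surjectivity gives $T=T_{12}+T_{13}+T_{23}$. Thus every $\delta\in T$ has the properties in (c). The converse follows from (3). ■

### D. Extending the Symmetries

*Proof of Theorem 3:* Fix $m\ge3$. Let $d$ be the maximum of $\dim\mathscr C(\mathsf A,\mathbf B)$ over $\mathbf B\in\mathbb R^{n\times m}$, and let $\mathcal S$ be the set of subspaces $\mathscr C(\mathsf A,\mathbf B)$ of dimension $d$. If $d=n$, then $m^*\le m$ and the reflection is the identity. Suppose that $d<n$. We prove the reflection statement and show that $\gamma>m$. Together with Lemma 1, this gives the theorem.

*Step 1: The tangent space of $\mathcal S$.* Take $W=\mathscr C(\mathsf A,\mathbf B)\in\mathcal S$, and put $N=W^\perp$ and $J(w)=H(w)|_N$. Choose a basis of $W$ among the columns of $\mathbf B$ and their iterated products. Under a small perturbation of $\mathbf B$, these products remain independent. By maximality of $d$, they span the perturbed controllable subspace.

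Hence, for small $\mathbf E\in N^m$, the space $\mathscr C(\mathsf A,\mathbf B+\mathbf E)$ is the graph of a linear map $\Phi(\mathbf E):W\to N$. This map is analytic in $\mathbf E$ and satisfies $\Phi(\mathbf E)\mathbf B=\mathbf E$. Conversely, a member of $\mathcal S$ near $W$ contains the columns of some such $\mathbf B+\mathbf E$, and so equals its graph. Thus $\mathcal S$ is a submanifold of the Grassmannian.

Invariance of the graph means that
$$\Pi_Nf(w+\Phi w)=\Phi\,\Pi_Wf(w+\Phi w)\qquad(w\in W),$$
where $\Pi$ denotes orthogonal projection. Substitute $\Phi(t\mathbf E)=t\delta+\frac{t^2}2\Psi+O(t^3)$. Since $H(w)$ preserves $N$, the terms of first and second order give
$$\delta f(w)=J(w)\delta w,\qquad\Psi f(w)-J(w)\Psi w=K_w(\delta w,\delta w),\tag{7}$$
where $K_w(\nu,\nu)=\Pi_ND^2f(w)(\nu,\nu)$.

So $\delta$ lies in the space $T$ of (4), and $\delta\mathbf B=\mathbf E$. Evaluation $T\to N^m$ at the columns of $\mathbf B$ is therefore onto. It is also injective, because the kernel of any $\delta\in T$ is invariant. Hence $T$ is the tangent space of $\mathcal S$ at $W$. As $m\ge3$, Proposition 1 applies to $F|_W$.

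*Step 2: $\mathcal S$ is totally geodesic.* Take a generic triple in $W$ and $\delta\in T_{12}$, with corresponding $\Psi$. Let $G(w)$ be the common value of the two sides of the second equation in (7). By Proposition 1(a), both $G$ and its derivative vanish on $Z=Z(x_1,x_2)$.

Fix $z\in Z$ with every $Y_i(z)$ of rank $e_i$. By (3) and Proposition 1(b), the restriction of $G$ to the orbit $\Gamma z$ is affine:
$$G(w)=c+C\,\Pi_Mw\qquad(w\in\Gamma z),$$
for a constant $c$ and a linear map $C:M\to N$. The vectors $\Pi_Mw$ with $w\in\Gamma z\cap Z$ form a set closed under negation. They span $Z\cap M$, because $U_{2e_i}(\mathbb K_i)$ spans all matrices of its size over $\mathbb R$. Thus $c=0$ and $C$ vanishes on $Z\cap M$.

By (B2), the complement of $Z\cap M$ in $M$ is tangent to the orbit at $z$. Since $DG(z)=0$, the map $C$ vanishes there too. So $G$ vanishes on $\Gamma z$, and hence, by density, on $W$.

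The value $\delta x_3\in N$ is arbitrary and $x_3$ is generic. Therefore $K_w=0$ for all $w$, and (7) gives $\Psi\in T$ for every direction $\delta\in T$. In graph coordinates, the Christoffel symbols of the Grassmannian vanish at $W$, since $\Phi\mapsto-\Phi$ is an isometry. The second fundamental form of $\mathcal S$ thus vanishes at $W$. As $W$ was arbitrary, $\mathcal S$ is totally geodesic.

*Step 3: Reflections.* For $\delta\in T$, let $D=D_\delta$ be the skew operator equal to $\delta$ on $W$ and to $-\delta^*$ on $N$. The geodesic $e^{tD}W$ lies in $\mathcal S$ for small $t$. By analyticity, this subspace is invariant for all $t$. For $w\in W$,
$$\frac d{dt}F(e^{tD}w)=\langle f(e^{tD}w),e^{tD}\delta w\rangle=0,$$
because the two vectors lie in $e^{tD}W$ and $e^{tD}N$.

Let $\theta$ equal $I$ on $W$ and $-I$ on $N$. Then
$$F(\theta e^Dw)=F(e^{-D}w)=F(w)=F(e^Dw).$$
The map $(\delta,w)\mapsto e^{D_\delta}w$ is a submersion at $(0,b_1)$, where $b_1$ is the first column of $\mathbf B$. So $F\circ\theta=F$ on an open set, and hence everywhere. This proves the reflection statement.

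The same statement applies to $e^{tD}W$ for small $t$. The product of the two reflections is $e^{tD}\theta e^{-tD}\theta=e^{2tD}$. Therefore every $D_\delta$ is an infinitesimal symmetry of $F$ on $\mathbb R^n$.

*Step 4: A large block.* Regard $M\oplus N$ as a module for the symmetric operators $\Lambda(w)\oplus J(w)$. Choose an irreducible submodule $S\subseteq N$. Its commutant is $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$, and we write $S\cong\mathbb K^e$.

Let $r_1$ and $r_2\ge1$ be the multiplicities of $S$ in $M$ and $N$, and put $r=r_1+r_2$. The sum of all these copies is isometric to $\mathbb K^{e\times r}$, with module endomorphisms acting by right multiplication.

By Proposition 1(c), the elements of $T$ with values in $S$ form a space of dimension $r_1\dim\mathbb K$. By Step 1, this space is isomorphic to $S^m$. Hence $r_1=me$ and $r>me$.

Again by Proposition 1(c), the operators $D_\delta$ include all skew-Hermitian $r\times r$ matrices that are off-diagonal for the partition $r=r_1+r_2$. These generate $\mathfrak{so}(r)$, $\mathfrak{su}(r)$ or $\mathfrak{sp}(r)$. By Step 3 and (B3), the subspace $\mathbb K^{e\times r}$ is a block of $F$, so $\gamma>m$. ■

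*Corollary 1:* If $m^*\ge4$, then $\dim\mathfrak g\ge\binom{m^*}2$. In particular, an even uniform hypergraph with $\mathfrak g=0$ is strongly controllable with three generic inputs.

*Proof:* If $m^*\ge4$, Theorem 3 gives a block with $r\ge m^*$, so $\mathfrak g$ contains $\mathfrak{so}(r)$. The last statement follows from Theorem 1. ■

The algebra $\mathfrak g$ is the solution space of a linear system in $\binom n2$ unknowns, so this test requires no controllability matrix.

## IV. MNI and Hypergraph Structure

### A. Link Graphs

The *link* of a set $I$ of $k-2$ nodes is the graph with an edge $\{i,j\}$ for each hyperedge $I\cup\{i,j\}$, carrying the same weight. Its adjacency matrix is $H(\mathbf 1_I)$, where $\mathbf 1_I$ is the indicator vector of $I$.

Let $\kappa$ be the largest multiplicity of a nonzero eigenvalue of a link, and let $\Delta$ be the largest number of edges in a link. Then $\kappa\le\Delta$, since the matrix of a single edge has one positive and one negative eigenvalue. Finally, let $n_0=\dim M_0$, the dimension of the space of directions along which $F$ is constant. Equivalently, $n-n_0$ is the rank of the $n\times n^{k-1}$ unfolding of $\mathsf A$.

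*Proposition 2:* Every weighted uniform hypergraph satisfies
$$n_0\le m^*\le\max\{3,n_0,\kappa\}.$$

*Proof:* The lower bound follows from Lemma 1. For the upper bound, it suffices to show that $r/e\le\max\{n_0,\kappa\}$ for every block with $r>2e$. If its matrix $\Lambda$ is zero, the block lies in $M_0$, so $r\le n_0$.

Suppose that $\Lambda\ne0$. Given $x$ and a standard basis vector $\epsilon_i$, choose $c\ne0$ with $Y(x)c=Y(\epsilon_i)c=0$. By (B2),
$$H(x+t\epsilon_i)(pc^*)=\Lambda(x+t\epsilon_i)\,pc^*\qquad(p\in\mathbb K^e).$$
Since $H$ is affine in each variable, so is $\Lambda$. It is also homogeneous of degree $k-2$. Hence $\Lambda(\mathbf 1_I)\ne0$ for some set $I$ of size $k-2$.

Let $p$ be an eigenvector of $\Lambda(\mathbf 1_I)$ for a nonzero eigenvalue. By (B2), the matrices $pc^*$ with $Y(\mathbf 1_I)c=0$ lie in the corresponding eigenspace of the link. Thus $\kappa\ge(r-e)\dim\mathbb K$. This is at least $r/e$ unless $e=1$ and $\mathbb K=\mathbb R$.

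In that case, the scalar $\Lambda$ has degree one in each $x_i$ with $i\in I$, while $\Lambda(x)Y(x)=Y(f(x))$ has degree at most one in $x_i$. So $Y$ does not involve these variables. Therefore $Y(\mathbf 1_I)=0$ and $\kappa\ge r$. ■

*Corollary 2:* If there are no isolated nodes and any two hyperedges share at most $k-2$ nodes, then $m^*\le\max\{3,\Delta\}$.

*Proof:* Suppose that $i\in h$ and that $h\setminus\{i\}$ lies in no other hyperedge. The coefficient of its monomial in $\langle u,f\rangle$ is $w_hu_i$, so $u_i=0$ for all $u\in M_0$. Under the hypothesis this applies to every node, and $n_0=0$. ■

### B. MNI of Special Hypergraphs

We use the unweighted families of [6]. In a hyperchain or hyperring, the hyperedges are the sets of $k$ consecutive nodes on a path or cycle. In a hyperstar, they are all $k$-sets containing $k-1$ fixed nodes.

*Proposition 3:* Suppose that $k\ge3$. Hyperchains, hyperrings and complete $k$-uniform hypergraphs have $m^*\le3$. A hyperstar with $n\ge k+3$ nodes has $m^*=n-k$.

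*Proof:* For a complete hypergraph, take $\xi\in\mathfrak g$. The coefficient of $x_j^2$ in $\langle\xi x,f(x)\rangle$ gives
$$\sum_{i\notin I\cup\{j\}}\xi_{ij}=0$$
for every $(k-2)$-set $I$ not containing $j$. Comparing sets $I$ that differ in one node shows that the entries $\xi_{ij}$, $i\ne j$, are equal, and hence zero. So $\mathfrak g=0$ and $m^*\le3$. This includes hyperrings with $n\le k+1$.

In a hyperchain, or a hyperring with $n\ge k+2$, any $k-2$ nodes lie in at most three hyperedges, so $\kappa\le3$. A hyperedge with an interior node removed lies in no other hyperedge. The argument of Corollary 2 gives $n_0\le2$, and Proposition 2 applies.

For a hyperstar, $F=x_1\cdots x_{k-1}(x_k+\dots+x_n)$, so $n_0=n-k$. Its nonempty links are stars, so $\kappa=1$. Proposition 2 gives the result. ■

For comparison, when $k\geq4$ is even, the MCN is $k-1$ for hyperchains, $n-2$ for these hyperstars and $n-1$ for complete hypergraphs [6].

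## V. Examples

### A. A Matrix Eigenvalue

Consider the 3-uniform hypergraph with
$$F=\sum_{i=1}^r(z_1b_ic_i+z_2c_ia_i+z_3a_ib_i),\qquad r\ge7.$$
The matrix $Y$ with rows $a,b,c$ is a block with $e=3$ and
$$\Lambda(z)=\begin{pmatrix}0&z_3&z_2\\z_3&0&z_1\\z_2&z_1&0\end{pmatrix}.$$
Here $m^*=\lceil r/3\rceil$, although $\kappa=r$. Lemma 1 gives the lower bound.

For the upper bound, rescaling $Y$ turns the drift into $(\varepsilon^2q(Y),\Lambda(z)Y)$ for a quadratic map $q$. The rank condition is open, so it suffices to verify it at $\varepsilon=0$. Choose $\lceil r/3\rceil$ vectors $(z^{(j)},Y_j)$ such that the $z^{(j)}$ span $\mathbb R^3$, each $\Lambda(z^{(j)})$ is invertible, and the rows of the $Y_j$ span $\mathbb R^r$. The subspace they generate contains $(0,\Lambda(z^{(j)})Y_j)$. Its intersection with $\{z=0\}$ is closed under multiplication by all $\Lambda(z)$, which generate $\mathbb R^{3\times3}$. It is therefore the whole space.

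### B. Optimality of the Constant Three

We use two known systems of equiangular lines. The nine lines in $\mathbb C^3$ spanned by the cyclic shifts of $(0,1,-\omega)$, $\omega^3=1$, form the Hesse system, whose determinant cubic is familiar from quantum information [16]. Cohn, Kumar and Minton proved, with computer assistance, that there are fifteen equiangular lines in $\mathbb H^3$ [17, Theorem 4.12].

*Proposition 4:* For every $k\ge3$, there exist:

(a) an unweighted $k$-uniform hypergraph on $k+6$ nodes with $\gamma=1$ and $m^*\ge2$;

(b) a positively weighted $k$-uniform hypergraph on $k+12$ nodes with $\gamma=1$ and $m^*=3$.

*Proof:* Take $(\mathbb K,p)=(\mathbb C,9)$ or $(\mathbb H,15)$. Let $P_1,\dots,P_p$ be the projections onto the lines, so that $\operatorname{Re}\operatorname{tr}P_iP_j=\alpha\in[0,1)$ for $i\ne j$. For $X=\sum_ix_iP_i$,
$$\operatorname{tr}X^2=(1-\alpha)|x|^2+\alpha(\operatorname{tr}X)^2.$$
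Thus $x\mapsto X$ is an isomorphism onto the Hermitian $3\times3$ matrices, and the group $G_0$ of unitary conjugations acts orthogonally on $\mathbb R^p$. Define
$$F=y_1\cdots y_{k-3}\det X,$$
where $\det X$ is the product of the three real eigenvalues.

The determinant is affine along each rank-one direction $P_i$. The coefficient of $x_ix_jx_l$ is therefore $\det(P_i+P_j+P_l)\ge0$, and $F$ defines a weighted hypergraph. For the Hesse system, the determinant of three distinct spanning vectors is zero or, up to sign, a difference of two distinct cube roots of unity. So all nonzero weights equal $3/8$, and rescaling $F$ makes the hypergraph unweighted.

Over $\mathbb C$, every vector is fixed by a nontrivial element of $G_0$. Over $\mathbb H$, the same holds for every pair of vectors, by (J2). Hence $m^*\ge2$ and $m^*\ge3$, respectively. By Theorem 3, it remains to show that $\gamma=1$.

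The identity component of the symmetry group is compact and connected, so it preserves each irreducible factor of $F$. It therefore fixes the $y$ coordinates and preserves $\det X$. The connected group of linear maps preserving this determinant consists of the maps $X\mapsto gXg^*$ with $g\in SL_3(\mathbb K)$, and $G_0$ is maximal compact in it [15]. Thus the identity component is $G_0$.

Suppose that there is a block with $r>e$. It lies in $Q(\mathbb K)$, and by (B3) it is also a block of the $G_0$-invariant cubic $\frac13\operatorname{tr}X^3$ on $Q(\mathbb K)$. The matrix $\Lambda$ for this cubic is linear and invariant under $Y\mapsto-Y$, so it is independent of $Y$.

For generic $X$, the nonzero space $\{v:vY^*=0\}$ is tangent to the orbit of $X$, and the Hessian acts on it by $\Lambda(X)$, by (B2). When $X$ is diagonal with entries $t_1,t_2,t_3$, the tangent space of the orbit consists of off-diagonal matrices. There the Hessian is $v\mapsto Xv+vX$, with eigenvalues $t_a+t_b=-t_c$.

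Hence $\det(tI+X)$ generically shares a root with the characteristic polynomial of $\Lambda(X)$, viewed as a real operator. The first polynomial is irreducible in $(t,X)$, so it divides the second and is independent of $Y$. This is impossible, since its coefficient of $t$ is $-\frac12\operatorname{tr}X^2$. ■

## VI. Discussion

Theorem 3 uses only the supersymmetry of the tensor. It therefore also covers non-uniform hypergraphs represented by the generalized adjacency tensor of [18], as in [6]. For $k=3$, it can be read as a statement in algebra: a finite-dimensional real commutative algebra with an inner product satisfying $\langle xy,z\rangle=\langle x,yz\rangle$ is generated by $\max\{3,\gamma\}$ elements, with no associativity assumed.

There are several limitations. The MNI counts signals rather than actuated nodes, so it is only a lower bound for the MCN. For odd $k$, our results concern accessibility. When $\gamma\le2$, the theorem places $m^*$ between $\gamma$ and three without determining it. For unweighted hypergraphs, Proposition 4 shows that the best constant is two or three, and we have not decided which. Finally, the proof relies on the symmetry of the Hessian and does not apply to directed hypergraphs.

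## VII. Conclusion

We extended the eigenvalue multiplicity formula for undirected graphs to undirected hypergraphs. The minimum number of inputs satisfying the rank condition is either at most three or exactly the largest block multiplicity, and the constant three is optimal for weighted hypergraphs. Link spectra and the rank of the unfolded tensor give bounds that can be read from the hypergraph. It would be interesting to classify the tensors with $\gamma<m^*$, and to determine whether a similar formula holds for directed hypergraphs.
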